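# Traces of maximum stable sets in α-critical graphs, and universal rank facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonempty stable set of a graph $G$. The *trace* of $G$ on $T$ is the family of the intersections of $T$ with the maximum stable sets of $G$. We determine the traces of α-critical graphs without isolated vertices: a family occurs if and only if, for every $t\in T$, two of its members differ in $t$ alone. The graph can always be taken connected, planar, subcubic and of arbitrarily large girth. In particular, such a graph need not have two disjoint maximum stable sets, which disproves a conjecture recorded by Deniz, Levit and Mandrescu. Its rank facet can also be degenerate in the sense of Cornaz. Finally, every full-dimensional 0/1 polytope is a coordinate projection of a rank facet of the stable set polytope of a planar subcubic graph, and of a rank facet of the clique-connecting forest polytope of a planar graph of maximum degree at most four.

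**Keywords.** Graph, stable set, α-critical graph, polytope, facet.

**Mathematics Subject Classification.** 05C69, 05C15, 90C57.

## 1. Introduction

All graphs are finite and simple. A graph is *subcubic* if its degrees are at most three. For $G=(V,E)$, we write $\alpha(G)$ for the largest size of a stable set. The *stable set polytope* $\mathrm{STAB}(G)$ has the incidence vectors of the stable sets as its vertices. An edge $e$ is *critical* if $\alpha(G-e)>\alpha(G)$, and $G$ is *α-critical* if all its edges are critical. Chvátal [2] proved that the rank inequality

$$x(V)\le \alpha(G) \tag{1}$$

defines a facet of $\mathrm{STAB}(G)$ when $G$ is connected and α-critical. These graphs have a rich structure theory (see [11]). For example, Lovász [10] showed that those with a fixed positive value of $|V|-2\alpha(G)$ are odd subdivisions of finitely many graphs.

A forest of $G$ is *clique-connecting* if the vertex set of each of its trees is a clique. The convex hull of the incidence vectors of these forests is a full-dimensional polytope $\mathrm{CCF}(G)\subseteq\mathbb R^E$. If $\overline\chi(G)$ is the least number of cliques partitioning $V$, then

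$$x(E)\le |V|-\overline\chi(G) \tag{2}$$

is a rank inequality for this polytope. Cornaz [3] transferred nontrivial facets of stable set polytopes to clique-connecting forest polytopes. His theorem excludes the *degenerate* facets, for which two fixed nonadjacent vertices meet every stable set on the facet. He asked whether degenerate facets exist, and whether $\mathrm{CCF}(G)$ has rank facets beyond those he listed.

The first question is the two-vertex case of a general one: which constraints can a facet impose on pairwise nonadjacent vertices? For a stable set $T$ of $G$, define the *trace*

$$\operatorname{Tr}(G,T)=\{S\cap T:\ S\text{ is a maximum stable set of }G\}.$$

One might expect criticality to rule out strong constraints. Indeed, a conjecture recorded by Deniz, Levit and Mandrescu [4, Conjecture 6.2] says that every α-critical graph without isolated vertices has two disjoint maximum stable sets.

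Without criticality, much can be prescribed. In the work closest to ours, Jansen and Wulms [8] determine, for arbitrary graphs, how the stability number can depend on which vertices of a given set are allowed. Fiorini *et al.* [6] obtain correlation polytopes as projections of faces of stable set polytopes, and Avis and Tiwary [1] carry this over to planar graphs of degree three. These constructions do not require edges to be critical, or faces to be facets. Deleting noncritical edges from them does not help, since this can create new maximum stable sets.

Our main result, Theorem 3.6, characterizes the traces on nonempty stable sets of the α-critical graphs without isolated vertices. The only restriction is that, for each $t\in T$, two members differ in $t$ alone. No further restriction appears if the graph must be connected, planar, subcubic and of large girth. This disproves the above conjecture, and it gives degenerate facets already among those of Chvátal. In Section 4 we deduce that every full-dimensional 0/1 polytope is a coordinate projection of a facet (1) of a planar subcubic graph, and of a facet (2) of a planar graph of maximum degree at most four.

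The proof starts from Karp's encoding of clauses and conflicting literals [9]. We replicate this encoding, and we add a device that allows a few conflicts at no cost. The allowance is large enough to make every edge critical, and small enough for a plurality vote among the copies to recover a satisfying assignment. Planarity comes from a procedure that removes crossings while preserving criticality, which we give first.

## 2. Removing crossings

A set *avoids* an edge if it contains neither end. A *witness* of an edge $e$ is a set of $\alpha(G)+1$ vertices inducing only the edge $e$. Thus $e$ is critical if and only if it has a witness. As in [5], the *worth* of $U\subseteq V$ is $|U|-|E(U)|$, where $E(U)$ is the set of edges induced by $U$. We call $U$ *tight* if its worth is maximum.

**Lemma 2.1.**

(i) *The maximum worth is $\alpha(G)$. If $T$ is stable, the intersections of $T$ with the tight sets form $\operatorname{Tr}(G,T)$.*

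(ii) *An edge is critical if and only if some tight set induces it.*

(iii) *An edge that shares an end with another edge, the latter being critical, is avoided by some maximum stable set.*

*Proof.* Deleting an end of an induced edge does not decrease the worth, and this end can be chosen outside $T$. This gives (i). A witness is tight, and a tight set inducing $e$ has worth $\alpha(G)+1$ in $G-e$. This gives (ii). If $R$ is a witness of $xz$ and $xy$ is another edge, then $R\setminus\{x\}$ avoids $xy$. This gives (iii). □

A *patch* is a graph $P$ with a set $B$ of *boundary* vertices; its other vertices are *inner*. For $A\subseteq B$, put

$$f_P(A)=\max\{|U|-|E_P(U\cup A)|:\ U\subseteq V(P)\setminus B\}.$$

A set $U$ attaining this maximum is a *maximizer for $A$*. If $B$ is stable, then $f_P(A)=\alpha(P-B-N(A))$, by the argument for Lemma 2.1(i). Two patches with the same boundary are *equivalent* if their functions differ by a constant.

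Suppose that $P$ is a subgraph of $G$ containing every edge of $G$ at its inner vertices, and replace $P$ by an equivalent patch. Since worth is additive, we have:

**(R)** The restrictions of the tight sets to the vertices that are not inner remain the same. If such a restriction meets $B$ in $A$, every maximizer for $A$ extends it to a tight set.

In particular, critical edges outside the patch stay critical. We use four replacements. Subdivision and splitting are classical [11], and we recall them in the form needed here. The symbol $[Q]$ is $1$ if $Q$ holds and $0$ otherwise. A single edge $xy$, with boundary $\{x,y\}$, has the function $-[x,y\in A]$.

*Subdivision.* Replace $xy$ by a path $x,a,b,y$. The new function is $1-[x,y\in A]$, with the following maximizers.

| $A$ | $\emptyset$ | $\{x\}$ | $\{y\}$ | $\{x,y\}$ |
|---|---|---|---|---|
| maximizers | $\{a\},\{b\},\{a,b\}$ | $\{b\}$ | $\{a\}$ | $\emptyset,\{a\},\{b\}$ |

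If $xy$ is critical and is avoided by a tight set, then the three new edges are critical.

*Doubling.* Replace $xy$ by a triangle $abc$, two further vertices $p,q$, and the edges $xa,bp,cp,pq,qy$. The new function is $2-[x,y\in A]$. The maximizers for $\emptyset$ include $\{a,p,q\}$ and all the sets

$$\{q\}\cup U,\qquad \emptyset\ne U\subsetneq\{a,b,c\}. \tag{3}$$

The maximizers for $\{x,y\}$ include $\{a,p\},\{b,p\},\{c,p\},\{b,q\}$. Again all new edges are critical if $xy$ is critical and is avoided by a tight set.

*Splitting.* Replace a vertex $v$ by a path $v_1,m,v_2$, and distribute its edges between $v_1$ and $v_2$, each receiving at least one. With boundary $N(v)$, the function changes from $[A=\emptyset]$ to $1+[A=\emptyset]$. Suppose that all edges at $v$ are critical. A witness of $vy$ meets $N(v)$ in $\{y\}$. If $y$ is joined to $v_1$, then $\{v_1,v_2\}$ and $\{m,v_2\}$ are maximizers for $\{y\}$, so $v_1y$ and $mv_2$ are critical. By symmetry all new edges are critical.

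The fourth replacement rests on the crossover graph of Garey, Johnson and Stockmeyer. We state its property in terms of stable sets.

**Theorem 2.2** ([7, Fig. 11 and Table 1]; see also [8, Fig. 1])**.** *There is a plane graph $H$, with vertices $p,p',q,q'$ in this order on its outer face, such that*

$$\alpha(H-Y)=9-[p,q\in Y]-[p',q'\in Y]\qquad\text{for all }Y\subseteq\{p,p',q,q'\}.$$

**Lemma 2.3.** *There is a connected patch $X$ with boundary $\{x,x',y,y'\}$ such that:*

(i) *$X$ is equivalent to the two edges $xy$, $x'y'$, and its boundary vertices are pairwise nonadjacent and of degree one;*

(ii) *$X$ can be drawn in a disc without crossings, with $x,x',y,y'$ in this order on the boundary circle;*

(iii) *every edge of $X$ is induced by $A\cup U$ for some $A$ and some maximizer $U$ for $A$.*

*Proof.* Joining $x,x',y,y'$ to $p,p',q,q'$ in $H$, respectively, gives a patch satisfying (i) and (ii). Among the patches satisfying (i) and (ii), choose $X$ with the least total number of vertices and edges.

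If an edge violated (iii), deleting it would leave $f_X$ unchanged. This edge is not at a boundary vertex, since $f_X$ depends on each of them. So its deletion contradicts minimality.

We have $f_X(\{x,y\})+f_X(\emptyset)\neq f_X(\{x\})+f_X(\{y\})$, so a path joins $x$ and $y$. Likewise a path joins $x'$ and $y'$, and the two paths meet by (ii). By minimality every component contains a boundary vertex. Hence $X$ is connected. □

In a *drawing*, edges are simple curves that meet only at common ends and at finitely many proper crossings of two edges.

**Proposition 2.4.** *Let $G=(V,E)$ be drawn in a disc with $c$ crossings, let $T$ be stable, and let $K$ be a set of at least two critical edges whose curves have a connected union. Assume that:*

(a) *any two crossing edges belong to $K$ and are avoided by a common maximum stable set;*

(b) *$E\setminus K$ is a forest;*

(c) *every vertex of degree at least four lies outside $T$ and has all its edges in $K$.*

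*Then for every $g\ge3$ there is a subcubic graph $G'$ of girth at least $g$, drawn in the same disc without crossings, with $O(g(|V|+|E|+c))$ vertices and the following properties.*

(i) *$T$ is stable in $G'$, its vertices keep their positions and degrees, and $\operatorname{Tr}(G',T)=\operatorname{Tr}(G,T)$.*

(ii) *The edges of $G'$ are those of $E\setminus K$ together with a set $K'$ of critical edges forming a connected subgraph. The vertices not covered by $K'$ are the vertices of $G$ not covered by $K$.*

*Proof.* Throughout, $K'$ denotes the current set of edges outside $E\setminus K$. Call two disjoint edges *independent* if the tight sets meet the set of their four ends in all sixteen ways.

First double every crossed edge $xy$. Draw $a$ near $x$ and $b,c,p,q$ near $y$, with $ab$ and $ac$ running side by side along the old curve. Each crossing becomes four crossings. By (a), all new edges are critical. Moreover, two edges that now cross are independent. Indeed, by (a) and (R), we may start from a tight set avoiding both original edges and choose any of the sets (3) in each of the two patches.

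By the table of maximizers, subdividing one of two independent edges gives three edges that are each independent of the other one. So we can subdivide until every edge is crossed at most once, keeping crossing edges independent and all edges of $K'$ critical.

Now replace each pair of crossing edges by $X$, drawn in a thin neighborhood of the two curves. All sixteen boundary sets occur, so Lemma 2.3(iii) makes every new edge critical. By (R), the remaining crossing pairs stay independent. The union of the curves of $K'$ stays connected. At the end there are no crossings, so $K'$ forms a connected subgraph.

The old vertices have kept their degrees, so (c) holds with $K'$ in place of $K$. Repeatedly split a vertex of degree at least four, giving two consecutive edges to $v_1$, until the graph is subcubic. By Lemma 2.1(iii), every edge of $K'$ is avoided by a maximum stable set. We may therefore subdivide repeatedly until each edge of $K'$ has become a path of at least $g$ critical edges. By (b), the girth is then at least $g$.

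No vertex of $T$ was ever inner, so (i) follows from (R) and Lemma 2.1(i). Before the last step, the number of new vertices and edges is $O(|E|+c)$, which gives the size bound. □

## 3. Critical graphs

**Definition 3.1.** A family $\mathcal X$ of subsets of $T$ is *flexible* if, for every $t\in T$, there is a set $A_t\subseteq T\setminus\{t\}$ such that $A_t$ and $A_t\cup\{t\}$ both belong to $\mathcal X$.

Theorem 3.6 below realizes every flexible family. We begin with the device that allows a few conflicts.

Let $W$ be a graph with a stable set of vertices called *ports*. The ports are partitioned into ordered *pairs*, and the pairs are partitioned into *bundles*. The two ports of a pair are *mates*. A pair is *full* in $R\subseteq V(W)$ if both its ports belong to $R$. The set $R$ is *admissible* if each bundle has at most eight full pairs.

We obtain a graph $W^*$ from $W$ as follows.

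1. Add the edge $uv$ for each pair $(u,v)$.
2. For each bundle, add eight disjoint vertex sets called its *selectors*. Selector $k$ consists of five *idle* vertices and a *twin* $p^k$ of every port $p$ of the bundle. Any two of its vertices are adjacent, except twins of mates.
3. Join each twin $p^k$ to the neighbors of $p$ in $W$.
4. For each pair $(u,v)$, join $u^k$ to $u^l$ whenever $k\ne l$. This is done for the first port only.

Let $s$ be the total number of selectors. A *lift* of an admissible set $R$ is formed by assigning the full pairs of each bundle to distinct selectors of that bundle. If $(u,v)$ is assigned to selector $k$, add $u^k,v^k$ to $R$ and delete one of $u,v$. From each unassigned selector add one idle vertex.

A lift has $|R|+s$ vertices. The only edges it can induce are edges of $W[R]$ and edges $p^ky$, where $p$ belongs to a full pair and $py$ is an edge of $W[R]$.

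**Lemma 3.2.** *Suppose that $W$ has an admissible maximum stable set. Then $\alpha(W^*)=\alpha(W)+s$. The maximum stable sets of $W^*$ and the admissible maximum stable sets of $W$ have the same restrictions to the vertices of $W$ that are not ports.*

*Proof.* Lifts of stable sets are stable, so $\alpha(W^*)\ge\alpha(W)+s$.

Let $S$ be stable in $W^*$. It has at most two vertices in a selector. If it has two, they are the twins of a pair, which we call *served*. By step 4, no pair is served twice. If $r$ pairs are served, then $|S|\le |S\cap V(W)|+s+r$.

Let $R$ consist of $S\cap V(W)$ and the ports of all served pairs. It is stable in $W$, by step 3 and because the ports form a stable set. By step 1, each served pair contributes a vertex outside $S$. Hence

$$|S|\le |R|+s\le\alpha(W)+s.$$

Also by step 1, every full pair of $R$ is served, so $R$ is admissible. If $S$ is maximum, equality holds throughout and $R$ is maximum. Neither this operation nor lifting changes the vertices of $W$ that are not ports. □

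Now fix a flexible family $\mathcal X$ on a finite nonempty set $T$, with sets $A_t$ as in Definition 3.1. We construct $W$ as a disjoint union of odd cycles.

We use three facts about an odd cycle $C$. Every edge has a witness. Every maximum stable set avoids exactly one edge. Finally, some maximum stable set misses any two given vertices, and two nonadjacent vertices are met in all four ways. For the last fact, note that $C-p$ and $C-p-N(p)$ are paths of even order, in which both color classes are maximum stable sets.

**The formula.** Take Boolean variables $\xi_{t,0},\xi_{t,1}$ for $t\in T$. A set $A\subseteq T$ *obeys* an assignment if $[t\in A]=\varepsilon$ whenever $\xi_{t,\varepsilon}$ is true. The following assignments are called *orders*:

- for each $A\in\mathcal X$, the order of $A$, in which $\xi_{t,\varepsilon}$ is true exactly when $[t\in A]=\varepsilon$;
- for each $t\in T$, the *$t$-free order*, obtained from the order of $A_t$ by making both $\xi_{t,0}$ and $\xi_{t,1}$ false.

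A set obeys some order if and only if it belongs to $\mathcal X$.

Choose a formula $\Phi$ in conjunctive normal form, with auxiliary variables and three literal occurrences per clause (repetitions are allowed), whose satisfying assignments restrict exactly to the orders. One obtains it by encoding the gates of a circuit that accepts the orders. Add the tautological clauses $(\xi_{t,\varepsilon}\vee\neg\xi_{t,\varepsilon}\vee\neg\xi_{t,\varepsilon})$, and denote the first occurrence in this clause by $\lambda(t,\varepsilon)$.

Two occurrences *clash* if they are complementary and lie in different clauses. We also add $(\eta\vee\neg\eta\vee\eta')$ for all distinct variables $\eta,\eta'$. Any two clauses are then linked by a sequence of clashes.

**Clause cycles.** For each clause and each $i\in\mathbb Z_{75}$, take a cycle made of three paths of odd order joined end to end. There is one path $L(\lambda,i)$ for each occurrence $\lambda$ in the clause. Ports will be placed at odd positions of these paths, excluding their ends, and the paths are taken long enough for this. Counting vertices gives:

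**(P1)** Every maximum stable set of a clause cycle contains all odd positions of one of the three paths.

**(P2)** The odd positions of any one path and the even positions of the other two form a maximum stable set.

**Terminal cycles.** For $t\in T$, take a cycle $C_t$ whose vertices are numbered $-451,\dots,451$ in cyclic order, vertex $0$ being $t$. Its ports form four *groups*:

$$P(t,0,\pm)=\{\pm6j:1\le j\le75\},\qquad P(t,1,\pm)=\{\pm(6j-3):1\le j\le75\}.$$

A maximum stable set alternates along at least one of the paths $0,1,\dots,451$ and $0,-1,\dots,-451$. Hence:

**(P3)** If a maximum stable set $S$ of $C_t$ has $[t\in S]\ne\varepsilon$, it contains $P(t,\varepsilon,+)$ or $P(t,\varepsilon,-)$.

Let $S_{t,1}$ consist of the even vertices, and $S_{t,0}$ of the odd vertices other than $451$. Then:

**(P4)** $S_{t,\varepsilon}$ is a maximum stable set of $C_t$ that misses both groups $P(t,\varepsilon,\pm)$, and $[t\in S_{t,\varepsilon}]=\varepsilon$.

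**Pairs and bundles.** For each clash $\{\lambda,\mu\}$, ordered arbitrarily, and all $i,j\in\mathbb Z_{75}$, pair a new port of $L(\lambda,i)$ with a new port of $L(\mu,j)$. Divide these $75^2$ pairs into $75$ bundles according to $j-i$.

For each group $P(t,\varepsilon,\pm)$, pair its $75$ ports with new ports, one on each path $L(\lambda(t,\varepsilon),i)$. These pairs form one bundle.

This completes $W$. Note that:

**(P5)** Mates lie on different cycles. A bundle has at most one port on each clause cycle, and meets at most one terminal cycle.

The graph $W^*$ is connected. In it, $T$ is stable and its vertices have degree two.

To each order we associate a *base set*. Extend the order to a satisfying assignment of $\Phi$, and choose a true occurrence in each clause. On all $75$ cycles of that clause, use (P2) for this occurrence. On $C_t$, use $S_{t,\varepsilon}$ if $\xi_{t,\varepsilon}$ is true, and use any maximum stable set if both variables are false. The result is a maximum stable set of $W$. It has no full pair, by (P4) and because true occurrences do not clash. In particular, Lemma 3.2 applies.

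**Lemma 3.3.** $\operatorname{Tr}(W^*,T)=\mathcal X$.

*Proof.* A base set for the order of $A\in\mathcal X$ meets $T$ in $A$. By Lemma 3.2, it remains to show that $R\cap T\in\mathcal X$ for every admissible maximum stable set $R$ of $W$.

By (P1), we can choose in each clause an occurrence $\lambda$ such that $R$ contains all ports of $L(\lambda,i)$ for at least $25$ values of $i$. If two chosen occurrences clashed, their $75$ bundles would contain at least $25^2>8\cdot75$ full pairs, which is impossible. Hence some assignment makes all chosen occurrences true. It satisfies $\Phi$, so it restricts to an order.

Suppose that $\xi_{t,\varepsilon}$ is true in this order. Then $\lambda(t,\varepsilon)$ is the only true occurrence in its clause, so it was chosen. If $[t\in R]\ne\varepsilon$, then (P3) gives a bundle with at least $25$ full pairs, which is again impossible. Thus $R\cap T$ obeys the order. □

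The next lemma says that, in spite of this, any few cycles can be set freely.

**Lemma 3.4.** *Choose at most four cycles of $W$, at most one of them terminal, and prescribe an arbitrary vertex subset on each. These subsets extend to a set $R\subseteq V(W)$ that is a maximum stable set on every other cycle and has at most four full pairs in each bundle.*

*Proof.* Let $C_t$ be the chosen terminal cycle, or let $t$ be arbitrary if there is none. Take a base set for the $t$-free order, and overwrite it on the chosen cycles.

We claim that every full pair has a port on a chosen clause cycle. This is clear for the pairs of a clash. Consider a pair between $P(t',\varepsilon,\pm)$ and an unchosen clause cycle. If its port on the clause cycle is in $R$, then $\xi_{t',\varepsilon}$ is true. So $t'\ne t$, and $R$ meets $C_{t'}$ in $S_{t',\varepsilon}$. By (P4) the pair is not full. This proves the claim, and (P5) gives the bound. □

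**Lemma 3.5.** *The graph $W^*$ is α-critical. Any two of its edges that are not edges of $W$, and that together meet at most one terminal cycle, are avoided by a common maximum stable set.*

*Proof.* For each kind of edge we obtain a set $R$ from Lemma 3.4 and turn a lift of $R$ into a witness. The prescriptions are possible by (P5) and the facts on odd cycles.

*An edge $e$ of $W$.* Prescribe a witness of $e$ on its cycle. At most one end of $e$ is a port. If there is one, prescribe on the cycle of its mate a maximum stable set missing the mate. Every lift has $\alpha(W)+s+1$ vertices and induces only $e$.

*An edge $p^ky$ of step 3.* Prescribe a witness of $py$ on its cycle, and on the cycle of the mate of $p$ a maximum stable set containing the mate. Assign this pair to selector $k$ and delete $p$. The lift is a witness of $p^ky$.

*An edge $uv$ of step 1, or $u^ku^l$ of step 4.* Prescribe maximum stable sets containing $u$ and $v$. Take a lift that assigns $(u,v)$ to selector $k$ and leaves selector $l$ unassigned (for $uv$, take any $k\ne l$). It is a maximum stable set of $W^*$. Restoring the deleted port of this pair gives a witness of $uv$. Replacing instead the idle vertex of selector $l$ by $u^l,v^l$ gives a witness of $u^ku^l$.

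*An edge $e$ inside a selector.* Its ends include the twins of at most two ports, and these ports are not mates. Prescribe maximum stable sets containing these ports and missing their mates. This involves at most four cycles. Take a lift that leaves the selector unassigned, and replace its idle vertex by the two ends of $e$. The result is a witness of $e$.

Finally, let $e,f$ be as in the second assertion. Their ends in $W$ lie on at most four cycles, with at most two on each. Prescribe maximum stable sets missing these ends. Each bundle has at least four selectors containing no end of $e$ or $f$; assign its full pairs to these. In every unassigned selector, one of the five idle vertices is not an end of $e$ or $f$; use it. This lift avoids both edges. □

We are ready for the main result.

**Theorem 3.6.** *Let $T$ be a finite nonempty set, let $\mathcal X$ be a family of subsets of $T$, and let $g\ge3$. The following are equivalent.*

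(i) *$\mathcal X=\operatorname{Tr}(G,T)$ for some α-critical graph $G$ without isolated vertices in which $T$ is stable.*

(ii) *$\mathcal X$ is flexible.*

(iii) *Statement (i) holds with $G$ connected, planar, subcubic and of girth at least $g$.*

*In (iii) one can require that the vertices of $T$ have degree two, and that $G$ be drawn without crossings in a disc with $T$ on the boundary in any prescribed cyclic order. If $\mathcal X$ is accepted by a Boolean circuit of size $m$, then $g\,(m+|T|)^{O(1)}$ vertices suffice.*

*Proof.* Clearly (iii) implies (i). Assume (i), let $t\in T$, and let $R$ be a witness of an edge $ty$. Then $R\setminus\{t\}$ and $R\setminus\{y\}$ are maximum stable sets. Since $y\notin T$, their intersections with $T$ differ in $t$ alone. This gives (ii).

Assume (ii). We draw $W^*$ in a disc $\Delta$. The cycles of $W$ bound pairwise disjoint small discs, which meet the boundary of $\Delta$ only at the vertices of $T$, in the prescribed order. For each $t$, place $C_t$, the twins of its ports, and the cycles containing the mates of its ports in a convex region $\Delta_t$. Different vertices $t$ use different clause cycles here, so these regions can be taken disjoint.

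Draw all edges not in $W$ outside the small discs, and draw those with an end on $C_t$ inside $\Delta_t$. By following straight segments and going round the small discs in thin collars, we can ensure that two edges cross a bounded number of times.

No edge of $W$ is crossed, and edges meeting different terminal cycles do not cross. By Lemma 3.5, Proposition 2.4 applies with $K=E(W^*)$. Together with Lemma 3.3, it gives (iii) with the required degrees and drawing.

For the size bound, the orders are accepted by a circuit of size $O(m+|T|^2)$. So $\Phi$, $W^*$ and the number of crossings are polynomial in $m+|T|$. □

**Corollary 3.7.** *For every $r\ge1$ there are connected planar subcubic α-critical graphs, with cycles and of arbitrarily large girth, in which any $r$ maximum stable sets have a common vertex.*

*Proof.* Let $|T|=r+1$, and let $\mathcal X$ consist of the subsets missing at most one element. This family is flexible, and any $r$ of its members intersect. □

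The case $r=2$ disproves [4, Conjecture 6.2]. The next corollary shows that planar graphs cannot be replaced by a smaller minor-closed class.

**Corollary 3.8.** *The α-critical graphs of a minor-closed class realize all flexible families on finite nonempty sets as traces if and only if the class contains all planar graphs.*

*Proof.* Sufficiency is Theorem 3.6. If the class excludes a planar graph, its tree-width is at most some constant $w$, by Robertson and Seymour [12]. Let $|T|=n$. In a graph of the class, some set $Y$ of at most $w+1$ vertices separates the rest into two sides, each with at most $2n/3$ vertices of $T$. Once the intersection of a maximum stable set with $Y$ is fixed, its two sides can be chosen independently.

So the trace is a union of at most $2^{w+1}$ product families over one bipartition of $T$, with parts of size at most $2n/3+w+1$. There are $2^{o(2^n)}$ such families. But all $2^{2^n-n-1}$ families containing the empty set and the singletons are flexible. □

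## 4. Facets

**Example 4.1.** Apply Theorem 3.6 to $\{\{v\},\{w\},\{v,w\}\}$. The resulting graph $G$ is connected and α-critical, so (1) defines a facet. Every stable set on it contains one of the nonadjacent vertices $v,w$. Thus the facet is degenerate, which answers [3, Open problem 1].

A family $\mathcal X$ on $T$ is *full-dimensional* if its incidence vectors affinely span $\mathbb R^T$. If a facet of a full-dimensional polytope has a nonzero coefficient outside $T$, its hyperplane projects onto $\mathbb R^T$. Its projection is therefore full-dimensional. Flexible families are full-dimensional, but the converse fails, as $\{\emptyset,\{1,2\},\{1,3\},\{2,3\}\}$ shows. Theorem 4.2 says that rank facets fill this gap completely.

**Theorem 4.2.** *Let $\mathcal X$ be a full-dimensional family on a finite nonempty set $T$, and let $g\ge3$. There is a planar subcubic graph $G$ of girth at least $g$ such that $T$ is stable, $\operatorname{Tr}(G,T)=\mathcal X$, and (1) defines a facet of $\mathrm{STAB}(G)$.*

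*Proof.* For each $t\in T$, take a separate pentagon $D_t$ with vertices $t,a,b,c,d$ in cyclic order; we omit the index $t$. Let $T_0$ consist of a copy $v^\circ$ of each vertex $v$ of these pentagons. Let $\mathcal X_0$ consist of the copies of all sets $\bigcup_tF_t$ obtained by choosing $A\in\mathcal X$ and then, in each $D_t$,

- $F_t=\{a,d\}$ if $t\in A$;
- $F_t\in\{\{t\},\{t,a\},\{t,b\},\{t,c\},\{t,d\},\{b,c\},\{t,b,c\}\}$ if $t\notin A$.

In each case $D_t-F_t$ has a stable set of size two, and every such set contains $t$ exactly when $t\in A$. Each $t$ belongs to some but not all members of $\mathcal X$, so the second list shows that $\mathcal X_0$ is flexible.

Let $G_0$ realize $\mathcal X_0$ as in Theorem 3.6, with $c^\circ,d^\circ,t^\circ,a^\circ,b^\circ$ consecutive on the boundary for each $t$. Add the pentagons outside the disc, and add all edges $vv^\circ$. We obtain a plane subcubic graph $G_1$ in which every edge $bc$, and at least one edge $e_0$ of $G_0$, lie on the outer face. By the choice of $\mathcal X_0$,

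$$\alpha(G_1)=\alpha(G_0)+2|T|,\qquad \operatorname{Tr}(G_1,T)=\mathcal X.$$

By Lemma 2.1(i), every witness in $G_0$ meets $T_0$ in a member of $\mathcal X_0$. It therefore extends to a witness in $G_1$, so all edges of $G_0$ remain critical. The edges $ab$ and $cd$ are critical too: take $F_t=\{t\}$ and use $\{a,b,d\}$ or $\{a,c,d\}$ on $D_t$. For $bc$, take $F_t=\{a,d\}$ and use $\{t,b,c\}$.

Add a triangle $O$ as a new component. Draw it as a simple closed curve that crosses $e_0$ and each edge $bc$ twice and meets nothing else. This is possible since these edges lie on one face. The trace and the critical edges of $G_1$ are unaffected. By Lemma 2.1(iii), and because $O$ is a separate component, any two crossing edges are avoided by a common maximum stable set.

Let $K$ consist of the edges of $G_0$, the edges of $O$, and all edges $ab,bc,cd$. Their curves have a connected union, and they cover exactly the vertices outside $T$. The other edges form a forest. Proposition 2.4, applied in a larger disc, gives a planar subcubic graph $G=(V,E)$ of girth at least $g$, with trace $\mathcal X$, in which critical edges connect $V\setminus T$.

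Suppose that an equation $\sum_v\gamma_vx_v=\beta$ holds for all maximum stable sets of $G$. As in [2], deleting either end from a witness of $uv$ gives $\gamma_u=\gamma_v$. So $\gamma$ is constant outside $T$. Subtracting a multiple of $x(V)=\alpha(G)$ leaves an equation on $T$ satisfied by $\mathcal X$, and this equation must be trivial. Hence (1) defines a facet. □

We turn to the rank facets of the clique-connecting forest polytope. Already the inequality (2), which expresses the chromatic number of the complementary graph, gives every possible projection.

**Theorem 4.3.** *Let $\mathcal X$ be a full-dimensional family on a finite nonempty set $T$. There is a planar graph $G$ of maximum degree at most four, with distinct edges $e_t$ $(t\in T)$, such that (2) defines a facet of $\mathrm{CCF}(G)$ and the sets $\{t:e_t\in F\}$, for the forests $F$ on this facet, are exactly the members of $\mathcal X$.*

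*Proof.* For each $t$, take a separate path $a,t,b,c$ and five further vertices $a^1,a^2,b^1,c^1,c^2$. Let $T_0$ be the set of these further vertices. Define $\mathcal X_0$ on $T_0$ by choosing $A\in\mathcal X$ and then, for each $t$,

- a nonempty subset of $\{c^1,c^2\}$ if $t\in A$;
- a nonempty subset of $\{a^1,a^2\}$, with or without $b^1$, if $t\notin A$.

This family is flexible. Let $G_0$ realize it as in Theorem 3.6, with girth at least four and with $a^1,a^2,b^1,c^1,c^2$ consecutive on the boundary for each $t$. Add the paths and the edges $aa^1,aa^2,bb^1,cc^1,cc^2$. The resulting graph $\Gamma$ is planar, subcubic and triangle-free.

Every maximum stable set of $G_0$ extends in exactly one way by two vertices of each path: by $\{a,b\}$ if $t\in A$, and by $\{t,c\}$ otherwise. These extensions are the maximum stable sets of $\Gamma$. Every edge of $G_0$ is avoided by one of them, by Lemma 2.1(iii). So is each of $aa^1,aa^2,bb^1,cc^1,cc^2$, by the definition of $\mathcal X_0$. These edges form a connected spanning subgraph $J$ of $\Gamma-T$. A maximum stable set cannot avoid a pendant edge, so all degrees in $\Gamma$ are two or three.

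Let $G=(V,E)$ be the line graph of $\Gamma$. It is planar and has maximum degree at most four. Since $\Gamma$ is triangle-free, every clique of $G$ lies in a star $\delta(v)$ of $\Gamma$. Thus $\overline\chi(G)$ is the least size of a vertex cover of $\Gamma$, and the forests satisfying (2) with equality are exactly those obtained as follows. Choose a maximum stable set $S$ of $\Gamma$, and assign every edge of $\Gamma$ to one of its ends outside $S$. Each $v\notin S$ receives a nonempty set of edges, because the cover is minimum. Take a spanning tree of each of the resulting cliques of $G$.

Let $e_t$ be the edge of $G$ joining $at$ and $tb$. If $t\in S$, it is not in the forest. If $t\notin S$, then $a,b\in S$, so it is in the forest. Hence the sets $\{t:e_t\in F\}$ form $\mathcal X$.

Suppose that $\sum_e\gamma_ex_e=\beta$ holds for all these forests. The edges of $G$ inside $\delta(v)$ form a single edge or a triangle. Choose $S$ missing $v$ and assign all of $\delta(v)$ to $v$. Varying the spanning tree shows that $\gamma$ has a constant value $\gamma_v$ on these edges.

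If $uv$ is an edge of $J$, choose $S$ avoiding it. Assigning it to $v$ instead of $u$ changes the left-hand side by $\gamma_v-\gamma_u$, so $\gamma_u=\gamma_v$. Since $J$ is connected, $\gamma$ is constant outside $\{e_t:t\in T\}$. Subtracting a multiple of $x(E)=|V|-\overline\chi(G)$ leaves an equation satisfied by $\mathcal X$, which must be trivial. Hence (2) defines a facet. □

## 5. Conclusion

On a nonempty stable set, the traces of α-critical graphs without isolated vertices are exactly the flexible families. Every full-dimensional family arises from a rank facet, both of a stable set polytope and of a clique-connecting forest polytope. Planar graphs of small degree suffice in all three cases.

Two questions remain. Our characterization assumes that $T$ is stable; which traces of α-critical graphs occur when $T$ induces a prescribed graph with edges? Our graphs are also large; what is the least order of a nonempty α-critical graph that has neither isolated vertices nor two disjoint maximum stable sets?
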